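# Optimal Constraint Violation for Projection-free Online Learning with Discrete Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear optimization with adversarial constraints when the learner must play an element of a combinatorial set, such as a path or a matching, and violations in different rounds do not cancel. Known projection-free policies either play fractional points or control only the signed violation. We determine what is achievable without these relaxations.

Suppose the learner can minimize a linear function over the decision set subject to $k$ side constraints, so that $k=0$ is the usual linear optimization oracle. We give a policy with $\tilde O(\sqrt{(k+1)T})$ regret whose long-run violation per round is $O(1/\sqrt{k+1})$, in every dimension and for any number of distinct constraints. No policy making subexponentially many oracle calls does better. If the learner has only the usual oracle but may mix $s$ elements, the optimal violation per round is $\Theta(1/s)$.

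Our policy yields an online polynomial-time approximation scheme for perfect matchings and other families. For paths in acyclic graphs, it attains $O(\sqrt{T\log T})$ regret and $O(T\sqrt{\log\log T/\log T})$ violation in polynomial time. Under randomized Gap-ETH, this violation is optimal up to the factor $\sqrt{\log\log T}$. The main tool is a version of online gradient descent for nonconvex sets, in which projection is replaced by quadratic cuts and branching.

## 1 Introduction

In Constrained Online Convex Optimization (COCO), a learner chooses an action $x_t$ on each of $T$ rounds and then learns a cost $f_t$ and a constraint $g_t$. It is compared with a fixed action $x^\star$ that satisfies every constraint. The two performance measures are the regret and the cumulative constraint violation (CCV):

$$\mathrm{Regret}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad \mathrm{CCV}_T=\sum_{t=1}^T g_t(x_t)^+,\tag{1}$$

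where $u^+=\max(u,0)$. Sinha and Vaze (2024) bounded both by $\tilde O(\sqrt T)$ using projections. Garber and Kretzu (2024) replaced the projections by a linear optimization oracle (LOO). Sarkar et al. (2026) and Wang et al. (2025) then reached $\tilde O(T^{3/4})$ for both measures with one LOO call per round. In high dimension this regret exponent cannot be improved (Weibel et al., 2026).

Combinatorial problems such as routing are a main reason to use an LOO. Yet these policies play points of the convex hull, and so return a flow when a route is wanted. Sarkar et al. (2026) offer two ways to obtain a route.

The first, described in their experiments, samples a path from the flow. This preserves the expected cost but not the CCV. For example, let $\mathcal X=\{e_1,e_2,e_3\}$ and let $g_t(x)=\pm(x_1-x_2)$ with arbitrary signs. Both $e_3$ and $(e_1+e_2)/2$ are always feasible, but a sample from the latter has expected violation $1/2$ on every round.

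The second is a Follow-the-Perturbed-Leader (FTPL) policy that plays elements of $\mathcal X$. Its guarantee concerns only the signed sum $\sum_t g_t(x_t)$, in which slack on one round pays for a violation on another.

This leaves a basic question: *how small can the CCV in (1) be for an efficient no-regret policy that plays discrete actions?* The obstacle is computational, since exponential weights over all of $\mathcal X\subseteq\{0,1\}^n$ gives $\tilde O(\sqrt{nT})$ for both measures (Remark 3.4). We answer the question both for oracle access and for running time. Appendix A discusses related work and the origin of the ideas we use.

### 1.1 Our contributions

Let $G$ bound the gradient norms and let $D$ bound the diameter of $\mathcal X$.

1. **The optimal violation for discrete actions.** With an oracle that accepts $k$ side constraints, the optimal long-run violation per round is $\Theta(GD/\sqrt{k+1})$. It is attained together with $\tilde O(GD\sqrt{(k+1)T})$ regret (Theorems 3.1 and 4.1). In particular, the signed guarantee of FTPL cannot be upgraded to (1), by that or any other efficient LOO-based policy.

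2. **The optimal violation for sparse mixtures.** With an LOO and mixtures of $s$ elements, the optimal value is $\Theta(GD/s)$. Up to logarithms, $T^{1/4}$ elements per round are necessary and sufficient to retain the $\tilde O(T^{3/4})$ guarantees of the fractional policies (Corollary 3.5).

3. **Polynomial-time policies.** For perfect matchings, arborescences and other families, violation $\varepsilon GDT+\tilde O(GD\sqrt T)$ is achievable in polynomial time for every fixed $\varepsilon>0$ (Theorem 5.1). For paths in acyclic graphs, the best polynomial-time CCV is $GDT/\sqrt{\log T}$ up to a factor $O(\sqrt{\log\log T})$, assuming randomized Gap-ETH (Theorem 5.2).

4. **Branching gradient descent.** Our upper bounds use a no-regret algorithm whose iterates can all be rounded to $\mathcal X$ with small covariance (Algorithm 1). The set of such points is not convex. We show that it suffices to follow a population of iterates whose size does not depend on the dimension.

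## 2 Preliminaries: Oracles and Rounding

**Assumption 2.1 (Affine functions and feasible benchmark).** The set $\mathcal X\subset\mathbb R^n$ is compact, possibly nonconvex, and has diameter at most $D$. An oblivious adversary chooses affine functions $f_t,g_t$ with gradients of Euclidean norm at most $G$, and reveals them after round $t$. The benchmark $x^\star\in\mathcal X$ satisfies $g_t(x^\star)\le0$ for all $t$.

**Assumption 2.2 ($k$-budgeted oracle with tolerance $\tau$).** A query consists of a cost vector $c$, unit vectors $a_1,\dots,a_k$ and numbers $b_1,\dots,b_k$. Let $F=\{x\in\mathcal X:\langle a_i,x\rangle\le b_i\ \forall i\}$. The oracle returns $x\in\mathcal X$ with

$$\langle a_i,x\rangle\le b_i+\tau D\quad\forall i,\qquad \langle c,x\rangle\le\langle c,x'\rangle\quad\forall x'\in F.$$

If $F$ is empty, it may instead report failure.

This is a standard type of guarantee in multi-budgeted optimization (Grandoni and Zenklusen, 2010). For $k=0$ it is an exact LOO.

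A policy is **$s$-sparse** if on each round it names at most $s$ elements of $\mathcal X$ and plays a convex combination of them. Discrete actions correspond to $s=1$. Policies may be randomized, and they know $G$, $D$ and $T\ge2$. As usual, we treat arithmetic and linear algebra as exact.

In the analysis in Sections 2 and 3 we rescale so that $G=D=1$. We also translate one oracle answer to the origin. Thus $0\in\mathcal X$, and $\mathcal X$ lies in the unit ball. We write $\|x\|_W^2=x^\top Wx$.

### 2.1 A Quadratic Oracle

Fix $\varepsilon\in(0,1]$ and put $\delta=\varepsilon^2/\sqrt T$. An **$\varepsilon$-quadratic oracle** receives a function

$$h(x)=\langle c,x-y\rangle+\|x-y\|_W^2,\qquad \|y\|\le2,\quad\|c\|\le3,\quad W\succeq0,\quad\operatorname{tr}W\le9.$$

It returns a distribution $\nu$ on $\mathcal X$, given by a sampler and its first two moments, such that

$$\mathbb E_\nu h\le\min_{\mathcal X}h+\varepsilon^2\operatorname{tr}W+\delta^2/4.\tag{2}$$

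**Lemma 2.3.** Let $\tau\le(k+1)^{-1/2}$ and $\varepsilon^2=\min\{1,10/(k+1)\}$. With $(k+2)^{O(k)}$ calls to a $k$-budgeted oracle, one can find $x\in\mathcal X$ with $h(x)\le\min_{\mathcal X}h+\varepsilon^2\operatorname{tr}W$.

### 2.2 Two Rounding Procedures

The first procedure either rounds a point with small covariance or separates it from $\mathcal X$ by a quadratic inequality.

**Lemma 2.4 (Round or cut).** Let $\|y\|\le2$. With $O(\delta^{-2})$ calls to an $\varepsilon$-quadratic oracle, one can compute one of the following.

- **(R)** A distribution $\mu$ on $\mathcal X$ with $\|\mathbb E_\mu x-y\|\le\delta$ and $\mathbb E_\mu(x-y)(x-y)^\top\preceq3\varepsilon^2I$.
- **(C)** A vector $c$, a matrix $W\succeq0$ with $\operatorname{tr}W\le9$, and a number $\gamma\ge\max\{\delta^2,\|c\|^2\}$ such that

$$\langle c,x-y\rangle+\|x-y\|_W^2\ge\varepsilon^2\operatorname{tr}W+\gamma/4\qquad\forall x\in\mathcal X.\tag{3}$$

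The second is the known method of thinning by discrepancy, in the form we need.

**Lemma 2.5 (Thinning).** Given a sampler for a distribution $\mu$ on $\mathcal X$, one can draw in polynomial time $s$ elements of $\mathcal X$ whose average has mean $\mathbb E_\mu x$ and covariance at most $15I/s^2$.

The three lemmas are proved in Appendix B.

## 3 Projection-free COCO with Discrete Actions

We state the main result first and prove it in the rest of this section.

**Theorem 3.1.** Let $s\ge1$, $k\ge0$ and $\tau\le(k+1)^{-1/2}$. Under Assumptions 2.1 and 2.2, Algorithm 2 below is an $s$-sparse policy with

$$\mathbb E\,\mathrm{Regret}_T=O\big(GD\sqrt{\Lambda T}\big),\qquad \mathbb E\,\mathrm{CCV}_T=O\left(\frac{GDT}{\sqrt{s(s+k)}}+GD\sqrt{\Lambda T}\log T\right),$$

where $\Lambda=O((k+1)\log(k+2)+\log T)$. It makes $(k+2)^{O(k+1)}T^3$ oracle calls per round. Its remaining work exceeds this number by a factor polynomial in $n$ and $s$. All implied constants are absolute.

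### 3.1 Algorithm Design and Analysis

In the analysis of gradient descent, projection is harmless because it does not increase the distance to any benchmark. No such move need exist when the iterate lies in the convex hull but cannot be rounded well. We therefore subtract a multiple of the quadratic in (3) from the squared distance. This moves the iterate and also deforms the norm. When the deformation becomes large, we restore the Euclidean norm by guessing one coordinate of the benchmark, and we follow all guesses in parallel.

A **node** is a triple $v=(y,A,j)$ of a point, a positive semidefinite matrix and an integer depth. Each node also has a weight $w_v$. The parameters are

$$J=\min\{n,\lceil72/\varepsilon^2\rceil\},\qquad B=1825/\varepsilon^3,\qquad j_{\max}=\lceil24/\varepsilon^2\rceil,$$

$$\Lambda=\log T+j_{\max}\log B,\qquad \eta=\frac1{4\sqrt{\Lambda T}},\qquad\beta=\Lambda\eta,\qquad R=8\sqrt{\Lambda T}.$$

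If $T<\Lambda$, any fixed action satisfies Theorem 3.1. We therefore assume $T\ge\Lambda$, which gives $T\ge25$ and $\beta\le1/4$.

> **Algorithm 1: Branching Gradient Descent**
>
> **Input:** an $\varepsilon$-quadratic oracle and convex $1$-Lipschitz losses $\ell_t:\mathbb R^n\to\mathbb R$. The population is initially empty. On round $t$:
>
> 1. Add a root $(0,0,0)$ of weight $1$. Mark all nodes as unsettled.
> 2. While some node $v=(y,A,j)$ is unsettled, do the following.
>    - **Branch.** If $\operatorname{tr}A\ge1/4$, let $u_1,\dots,u_J$ be orthonormal eigenvectors for the $J$ largest eigenvalues of $A$. Replace $v$ by the children $(\Pi(y+\zeta u_i),0,j+1)$, for $i\le J$ and $\zeta\in\frac\varepsilon4\mathbb Z\cap[-3,3]$. Here $\Pi(z)=z/\max\{1,\|z\|\}$. The children are unsettled and share $w_v$ equally. Delete them if $j+1=j_{\max}$.
>    - **Settle or cut.** Otherwise apply Lemma 2.4 to $y$. In case (R), store the distribution as $\mu_v$ and mark $v$ as settled. In case (C), first set $A\leftarrow A+W/36$ and then set $y\leftarrow y+(I-A)^{-1}c/72$.
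> 3. Output the nodes with probabilities $p_v\propto w_v$. Receive $\ell_t$ and put $\bar\ell_t=\sum_vp_v\ell_t(y_v)$.
> 4. **Descend.** For every node, set $w_v\leftarrow w_v\big(1+\beta(\bar\ell_t-\ell_t(y_v))\big)$ and then $y_v\leftarrow y_v-\eta(I-A_v)^{-1}\nabla\ell_t(y_v)$.

Here $\nabla\ell_t$ denotes any subgradient. A node has at most $(73/\varepsilon^2)(25/\varepsilon)=B$ children. For $x\in\mathcal X$, define the potential

$$\Psi_v(x)=\|x-y\|_{I-A}^2+\varepsilon^2\operatorname{tr}A+\varepsilon^2j/8.$$

**Lemma 3.2.** Every node always satisfies $\operatorname{tr}A\le1/2$ and $\|y\|_{I-A}^2\le2$. Moreover, for every $x\in\mathcal X$:

1. A cut lowers $\Psi_v(x)$ by at least $\delta^2/160$.
2. At a branching, some child $v'$ has $\Psi_{v'}(x)\le\Psi_v(x)$.
3. A descent step raises $\Psi_v(x)$ by at most $2\eta^2-2\eta(\ell_t(y)-\ell_t(x))$.

*Proof.* Roots satisfy the two invariants. Assume they hold before an operation. Then $I/2\preceq I-A\preceq I$, so $\|y\|\le2$ and $\|x-y\|\le3$. In particular, Lemma 2.4 applies. Primes denote values after the operation.

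*Cut.* We have $\operatorname{tr}A'\le1/4+9/36=1/2$. Expanding the square and using (3) gives

$$\begin{aligned}
\|x-y'\|_{I-A'}^2&=\|x-y\|_{I-A}^2-\frac{\langle c,x-y\rangle+\|x-y\|_W^2}{36}+\frac{c^\top(I-A')^{-1}c}{72^2}\\
&\le\|x-y\|_{I-A}^2-\varepsilon^2(\operatorname{tr}A'-\operatorname{tr}A)-\frac\gamma{144}+\frac{2\gamma}{72^2}.
\end{aligned}\tag{4}$$

The last two terms sum to at most $-\gamma/160\le-\delta^2/160$, which proves claim 1. Taking $x=0$ shows that the second invariant is preserved.

*Branch.* Choose $i\le J$ to maximize $|\langle u_i,x-y\rangle|$, and put $\xi=\langle u_i,x-y\rangle$. Any eigenvalue of $A$ after the first $J$ is at most $1/(2J)\le\varepsilon^2/144$. Hence

$$\|x-y\|_A^2\le\xi^2/2+\varepsilon^2/16.$$

Choose an offset $\zeta$ with $|\xi-\zeta|\le\varepsilon/4$. The map $\Pi$ projects onto the unit ball, which contains $x$. Therefore

$$\|x-\Pi(y+\zeta u_i)\|^2\le\|x-y\|^2-\xi^2+(\xi-\zeta)^2\le\|x-y\|_{I-A}^2+\varepsilon^2/8.$$

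The depth term of the potential grows by a further $\varepsilon^2/8$, while the trace term falls by at least $\varepsilon^2/4$. This proves claim 2. All children have zero matrix and lie in the unit ball, so they satisfy the invariants.

*Descent.* With $\nabla=\nabla\ell_t(y)$, the potential changes by

$$2\eta\langle\nabla,x-y\rangle+\eta^2\nabla^\top(I-A)^{-1}\nabla.$$

Convexity gives claim 3. The node is settled, so $\|y\|\le1+\delta$. Thus $\|y'\|_{I-A}\le1+\delta+\sqrt2\eta\le\sqrt2$. ∎

By (4) with $x=0$, a node is cut at most $320/\delta^2$ times in one round. At most $2TB^{j_{\max}}=2e^\Lambda$ nodes are ever created. Hence Step 2 terminates, and its number of quadratic oracle calls is

$$O(e^\Lambda\delta^{-4})=(2/\varepsilon)^{O(1/\varepsilon^2)}T^3.\tag{5}$$

The depth limit may delete the node that made all the right guesses. The next proof shows that such a node has by then accumulated enough negative regret to pay for a fresh start.

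**Proposition 3.3.** The population in Step 3 is never empty. For every $x\in\mathcal X$ and $T'\le T$,

$$\sum_{t=1}^{T'}\big(\bar\ell_t-\ell_t(x)\big)\le R.$$

*Proof.* Fix $x$. The *lineage* of a root follows, at each branching, a child given by claim 2 of Lemma 3.2. Its potential starts at $\|x\|^2\le1$. At deletion its potential is at least $\varepsilon^2j_{\max}/8\ge3$. Step 2 never raises this potential, so a lineage survives the round in which its root is created. This proves the first assertion.

Start with the lineage of the first root. Whenever the current lineage is deleted, switch to that of the root created in the same round. This partitions $\{1,\dots,T'\}$ into intervals. Fix one such interval $\mathcal I$, and let $y_t$ be the point of its lineage in Step 3 of round $t$. Let $\Psi_{\rm end}$ be the potential at deletion, or after round $T'$ for the last interval. Lemma 3.2 gives

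$$\sum_{t\in\mathcal I}\big(\ell_t(y_t)-\ell_t(x)\big)\le\frac{1-\Psi_{\rm end}}{2\eta}+\eta|\mathcal I|.\tag{6}$$

Settled points lie within $\delta$ of $\operatorname{conv}\mathcal X$, so $|\bar\ell_t-\ell_t(y_v)|\le2$ for every node. The weights thus stay positive. Step 4 preserves their sum, which is therefore at most $T$. Put $r_t=\bar\ell_t-\ell_t(y_t)$. Considering the weight of the lineage after its last update, we obtain

$$B^{-j_{\max}}\prod_{t\in\mathcal I}(1+\beta r_t)\le T.$$

Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, it follows that

$$\sum_{t\in\mathcal I}r_t\le\Lambda/\beta+4\beta|\mathcal I|=1/\eta+4\beta|\mathcal I|.$$

Adding (6) yields

$$\sum_{t\in\mathcal I}\big(\bar\ell_t-\ell_t(x)\big)\le\frac{3-\Psi_{\rm end}}{2\eta}+(4\beta+\eta)|\mathcal I|.$$

We have $\Psi_{\rm end}\ge3$ on every interval but the last, and $\Psi_{\rm end}\ge0$ on the last. The total is at most $3/(2\eta)+5\Lambda\eta T\le R$. ∎

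### 3.2 The Regret Decomposition Inequality

As in earlier COCO policies, we pass a weighted sum of cost and violation to the no-regret subroutine.

> **Algorithm 2: COCO with $s$-sparse actions**
>
> Run in phases $i=0,1,\dots$. Phase $i$ starts a new copy of Algorithm 1, with horizon parameter $T$, and sets $Q_i=0$. On each round $t$ of the phase:
>
> 1. Obtain the nodes from Algorithm 1 and draw $v$ with probability $p_v$.
> 2. If $3\varepsilon^2/s\le15/s^2$, play the average of $s$ independent samples from $\mu_v$. Otherwise play the average obtained by applying Lemma 2.5 to $\mu_v$.
> 3. Pass $\ell_t=(f_t+2^ig_t^+)/(1+2^i)$ to Algorithm 1.
> 4. Add $\bar g_t=\sum_vp_vg_t(y_v)^+$ to $Q_i$, using the nodes from Step 1. End the phase if $Q_i\ge4R$.

Let $\bar f_t=\sum_vp_vf_t(y_v)$, and let $F_i$ be the sum of $\bar f_t-f_t(x^\star)$ over phase $i$. Since $g_t(x^\star)^+=0$, Proposition 3.3 gives

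$$F_i+2^iQ_i\le2^{i+1}R.\tag{7}$$

### 3.3 Regret and CCV Bound

A completed phase has $Q_i\ge4R$, so (7) gives $F_i\le-2^{i+1}R$. Since $F_i\ge-2T$, there are at most $\log_2T+2$ phases. Also $\bar g_t\le2$, so every phase has $Q_i\le4R+2$. If $i'$ is the last phase, then

$$\sum_iF_i\le2^{i'+1}R-\sum_{i<i'}2^{i+1}R=2R.$$

Put $\sigma^2=\min\{3\varepsilon^2/s,15/s^2\}$. Given the drawn node $v$, the action $x_t$ has mean within $\delta$ of $y_v$ and covariance at most $\sigma^2I$. Because $f_t$ and $g_t$ are affine,

$$\mathbb Ef_t(x_t)\le\bar f_t+\delta,\qquad \mathbb Eg_t(x_t)^+\le\bar g_t+\delta+\sigma.$$

Summing and using $\delta T\le\sqrt T$, we conclude that for any $\varepsilon$-quadratic oracle

$$\mathbb E\,\mathrm{Regret}_T\le17\sqrt{\Lambda T},\qquad \mathbb E\,\mathrm{CCV}_T\le\sigma T+O\big(\sqrt{\Lambda T}\log T\big).\tag{8}$$

With the oracle of Lemma 2.3 we have $\sigma=O(1/\sqrt{s(s+k)})$. Together with (5), this proves Theorem 3.1. ∎

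**Remark 3.4.** The phase argument uses Algorithm 1 only through Proposition 3.3. Replacing it by exponential weights over a finite $\mathcal X$ gives regret and CCV of order $\tilde O(\sqrt{T\log|\mathcal X|})$, at the price of enumerating $\mathcal X$.

Thinning can also be applied directly to a fractional policy.

**Corollary 3.5.** There is an $s$-sparse policy with one LOO call per round, expected regret $\tilde O(GDT^{3/4})$ and expected CCV at most $4GDT/s+\tilde O(GDT^{3/4})$.

*Proof.* Algorithm 2 of Sarkar et al. (2026) has $\tilde O(T^{3/4})$ regret and CCV on a convex set, with one LOO call per round (their Theorem 3.4). Simulate it on $\operatorname{conv}\mathcal X$, starting at an element of $\mathcal X$. Each iterate is an explicit convex combination of that element and oracle answers. Play the average that Lemma 2.5 produces from this combination. The expected cost is unchanged, and the expected violation grows by at most $\sqrt{15}\,GD/s$ per round. ∎

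## 4 A Lower Bound for All Policies

**Theorem 4.1.** Fix $s\ge1$, $k\ge0$ and $\tau\in(0,1]$. There is $c_0>0$ such that the following holds for infinitely many $n$. Let $T\le e^{c_0n}$, and consider any randomized $s$-sparse policy that makes at most $e^{c_0n}$ calls to a $k$-budgeted oracle with tolerance $\tau$. Then some instance with $\mathcal X\subseteq\{0,1\}^n$ and zero costs forces

$$\mathbb E\,\mathrm{CCV}_T\ge\frac{GDT}{320\,s\sqrt{k+2}}.$$

This matches the leading term of Theorem 3.1 for every $k$ when $s=1$, and for every $s$ when $k=0$. The constant $1/320$ does not depend on $\tau$, so the bound is not caused by the oracle's tolerance.

### 4.1 The Hard Instance

Put $K=k+2$, $\rho=1/(4s)$ and $d=4sK$, so that $\rho d=K$. Fix a rational $\theta$ with $0<\theta\le\rho\tau^2/(8d)$, and put $\kappa=\rho\theta^2/2$. Let $n$ be a large multiple of $d$ for which $r=\theta n$ is an integer. Divide the coordinates into $d$ equal blocks.

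A **decoy** is a vector in $\{0,1\}^n$ with at most $2r$ ones outside some set of $2K$ blocks. Let $\mathcal X_0$ be the set of decoys. Draw $x^\star$ with independent Bernoulli$(\rho)$ coordinates, and set

$$\mathcal X=\mathcal X_0\cup\{x^\star\},\qquad D=\sqrt{6\rho n},\qquad G=1.$$

For $\xi\in\{\pm1\}^d$, let $a_\xi$ be the unit vector equal to $\xi_i/\sqrt n$ on block $i$. On each round the constraint is

$$g_\xi(x)=\langle a_\xi,x-\rho\mathbf 1\rangle-\kappa\sqrt n$$

for a fresh uniform $\xi$.

We use Hoeffding's inequality in the following form. If $x$ has independent binary coordinates and $\|a\|\le1$, then

$$\Pr\big[\langle a,x-\mathbb Ex\rangle>\kappa\sqrt n\big]\le q:=e^{-2\kappa^2n}.\tag{9}$$

Call $x^\star$ *valid* if it satisfies all $2^d$ constraints and has at most $2\rho n$ ones. By (9), this fails with probability at most $(2^d+1)q$. Decoys have at most $2\rho n+2r\le3\rho n$ ones. Hence Assumption 2.1 holds whenever $x^\star$ is valid.

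**Lemma 4.2.** Every convex combination $z$ of $s$ decoys satisfies $\mathbb E_\xi\,g_\xi(z)^+\ge D/(160s\sqrt K)$.

*Proof.* Let $p_i$ be the average of $z$ on block $i$. The decoys designate at most $2Ks=d/2$ blocks in total. Choose a set $N$ of $d/2$ other blocks. Then $\sum_{i\in N}p_i\le2\theta d\le\rho d/4$, so $\sum_{i\in N}(\rho-p_i)\ge\rho d/4$. The Cauchy–Schwarz inequality gives $\|p-\rho\mathbf 1\|\ge\rho\sqrt{d/8}$.

Khintchine's inequality states that $\mathbb E|\langle\xi,u\rangle|\ge\|u\|/\sqrt2$ (Szarek, 1976). By symmetry,

$$\mathbb E\,g_\xi(z)^+\ge\frac{\sqrt n}{d}\cdot\frac{\|p-\rho\mathbf 1\|}{2\sqrt2}-\kappa\sqrt n\ge\frac{\rho\sqrt n}{16\sqrt d}=\frac{D}{64\sqrt6\,s\sqrt K}.$$

Here we used $\kappa\le\rho/(16\sqrt d)$. Finally, $64\sqrt6<160$. ∎

**Lemma 4.3.** Fix a query independently of $x^\star$. With probability at least $1-(k+1)q$, some decoy $x$ satisfies

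$$\langle c,x\rangle\le\langle c,x^\star\rangle,\qquad\langle a_i,x\rangle\le\langle a_i,x^\star\rangle+\tau D\quad(1\le i\le k).$$

*Proof.* Let $o\in\{0,1\}^n$ minimize $\langle c,\cdot\rangle$. On $[0,1]^n$ define the excess cost

$$E(x)=\langle c,x-o\rangle=\sum_e|c_e|\,|x_e-o_e|.$$

Let $S$ consist of $r$ coordinates with the largest $|c_e|$. Suppose first that $c$ does not vanish outside $S$. Rescale $c$ so that $\min_{e\in S}|c_e|=1$, and define

$$\tilde E(x)=\sum_e\min\{|c_e|,1\}\,|x_e-o_e|\le E(x).$$

This function is affine on the cube, with gradient $\sqrt n\,a_0$ for some $\|a_0\|\le1$. Also $M:=\tilde E(\rho\mathbf 1)\ge\rho\theta n$.

For $p\in[0,1]^d$, let $\bar x(p)$ equal $p_i$ on block $i$. Consider the polytope of all $p\in[0,1]^d$ with

$$\sum_ip_i=K,\qquad\langle a_i,\bar x(p)-\rho\mathbf 1\rangle=0\quad(0\le i\le k).$$

It contains $\rho\mathbf 1$ and has $K$ equality constraints. A vertex $p$ therefore has at most $K$ fractional coordinates. It also has at most $K$ coordinates equal to one. Round $\bar x(p)$ independently. For large $n$, (9) shows that some outcome $x'$, supported on at most $2K$ blocks, satisfies

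$$\langle a_i,x'-\rho\mathbf 1\rangle\le\kappa\sqrt n\quad(0\le i\le k).$$

By (9) again, with probability at least $1-(k+1)q$ we have $\langle a_i,x^\star-\rho\mathbf 1\rangle\ge-\kappa\sqrt n$ for all these $i$. Assume this event.

Change $x'$ to agree with $o$ on $S$. Among the remaining disagreements with $o$, correct the $r$ with the largest $|c_e|$, or all of them if there are fewer. The result $x$ is a decoy. The second correction removes at least a fraction $\theta$ of the remaining excess. Since $\theta M\ge2\kappa n$,

$$E(x)\le(1-\theta)\tilde E(x')\le(1-\theta)(M+\kappa n)\le M-\kappa n\le\tilde E(x^\star)\le E(x^\star).$$

Moreover, for $1\le i\le k$,

$$\langle a_i,x-x^\star\rangle\le(2\kappa+\sqrt{2\theta})\sqrt n\le\tau D.$$

If $c$ vanishes outside $S$, use the same construction with $a_0=0$. Then $E(x)=0$, and the cost inequality is immediate. ∎

### 4.2 Proof of Theorem 4.1

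The *reference oracle* returns a cheapest decoy satisfying $\langle a_i,x\rangle\le b_i+\tau D$ for all $i$, with a fixed rule for ties. It reports failure if there is none. The oracle for $\mathcal X$ gives the reference answer whenever that answer is legal. Otherwise $x^\star$ meets the budgets and is cheaper than all such decoys, and the oracle returns $x^\star$. On the event of Lemma 4.3, the reference answer is legal.

Put $c_0=\kappa^2$. Run the policy against the reference oracle and the random constraints, stopping it if it exceeds its call limit. This *reference run* is independent of $x^\star$. Condition on it, and consider three bad events:

- $x^\star$ is not valid;
- the conclusion of Lemma 4.3 fails for one of the queries;
- $x^\star$ is one of the at most $sT$ points named by the policy.

For large $n$, their total probability is at most

$$\big(2^d+1+(k+1)e^{c_0n}\big)q+sT(1-\rho)^n\le\tfrac12.$$

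Outside these events, the actual run coincides with the reference run and names only decoys. This has positive conditional probability, so the reference run is almost surely complete and names only decoys.

Each $\xi$ is independent of the action of its round. By Lemma 4.2, the expected CCV of the reference run is at least $DT/(160s\sqrt K)$. The bound $1/2$ holds conditionally on that run. Hence the actual runs with valid $x^\star$ contribute at least half of this amount in expectation. Averaging fixes a valid $x^\star$ and a constraint sequence with the claimed CCV. ∎

## 5 Polynomial-time Policies for Matchings and Paths

In this section $s=1$, and the running time includes the implementation of the oracle.

The *exact problem* for $\mathcal X\subseteq\{0,1\}^n$ takes $w\in\mathbb Z^n$ and an integer target. It asks for an $x\in\mathcal X$ whose weight $\langle w,x\rangle$ equals the target, if one exists. It is solvable in time $\mathrm{poly}(n,\|w\|_\infty)$ for spanning trees and arborescences (Barahona and Pulleyblank, 1987). With randomization, the same holds for perfect matchings (Mulmuley et al., 1987).

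**Theorem 5.1.** Suppose the exact problem is solvable in randomized time $\mathrm{poly}(n,\|w\|_\infty)$. For every $\varepsilon\in(0,1]$, there is a policy that plays elements of $\mathcal X$, takes time $(2n/\varepsilon)^{O(1/\varepsilon^2)}\mathrm{poly}(T)$ per round, and satisfies

$$\mathbb E\,\mathrm{Regret}_T=\tilde O(GD\sqrt T/\varepsilon),\qquad\mathbb E\,\mathrm{CCV}_T\le\varepsilon GDT+\tilde O(GD\sqrt T/\varepsilon).$$

For paths we can take $\varepsilon$ out of the exponent of $n$, which gives sublinear violation in polynomial time. The corresponding lower bound uses **randomized Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017). This hypothesis asserts that, for some $\lambda_0,\gamma_0>0$, no bounded-error randomized algorithm running in time $O(2^{\lambda_0m})$ distinguishes satisfiable 3-CNF formulas on $m$ variables from those in which every assignment falsifies at least a fraction $\gamma_0$ of the clauses.

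**Theorem 5.2.** Let $\mathcal X$ be the set of source–sink paths in a directed acyclic multigraph with $n$ edges. Suppose each path has at most $m$ edges, and put $D=\sqrt{2m}$.

1. There is a policy that plays one path per round, takes time $\mathrm{poly}(n,T)$ per round, and for $T\ge16$ satisfies
$$\mathbb E\,\mathrm{Regret}_T=O\big(GD\sqrt{T\log T}\big),\qquad \mathbb E\,\mathrm{CCV}_T=O\left(GDT\sqrt{\frac{\log\log T}{\log T}}\right).$$

2. Assume randomized Gap-ETH. For every $C\ge1$ there is $c_1>0$ such that no policy playing one path in time $(nT)^C$ per round has $\mathbb E\,\mathrm{CCV}_T\le c_1GDT/\sqrt{\log T}$ on all such instances for all large $T$. This holds even with zero costs.

Both theorems are proved in Appendix C.

## 6 Conclusion

With discrete actions, the optimal long-run violation per round is $\Theta(GD/\sqrt{k+1})$, where $k$ is the number of side constraints that the offline solver accepts. With a plain LOO and mixtures of $s$ elements, it is $\Theta(GD/s)$. Both values are compatible with $\tilde O(\sqrt T)$ regret for fixed $k$.

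Our bounds do not match when $s$ and $k$ grow together, and a factor $\sqrt{\log\log T}$ remains for paths. Algorithm 1 also makes many oracle calls per round. It remains open whether the optimal violation for $s=1$ can be combined with $\tilde O(T^{3/4})$ regret and one call per round for every fixed $k$.

# Appendix

## A Related Work

| Reference | Action | Regret | Violation | Work per round |
|---|---|---|---|---|
| Sinha and Vaze (2024) | fractional | $O(\sqrt T)$ | $\tilde O(\sqrt T)$ | projection |
| Sarkar et al. (2026); Wang et al. (2025) | fractional | $\tilde O(T^{3/4})$ | $\tilde O(T^{3/4})$ | one LOO call |
| Sarkar et al. (2026), FTPL | one element | $O(T^{3/4})$ | $O(T^{3/4})$, signed only | one LOO call |
| **Theorem 3.1**, $k\ge1$ | one element | $\tilde O(\sqrt{kT})$ | $O(T/\sqrt k)+\tilde O(\sqrt{kT})$ | $(k+2)^{O(k)}T^3$ budgeted calls |
| **Corollary 3.5** | $s$ elements | $\tilde O(T^{3/4})$ | $O(T/s)+\tilde O(T^{3/4})$ | one LOO call and thinning |
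| **Theorem 5.2** | one path | $\tilde O(\sqrt T)$ | $O(T\sqrt{\log\log T/\log T})$ | $\mathrm{poly}(n,T)$ time |

*Table 1: Guarantees under adversarial constraints, with $G=D=1$.*

**Projection-free lower bounds.** Weibel et al. (2026), Aggarwal (2026) and M. Sinha (2026) prove regret lower bounds on convex sets with a limited number of LOO calls. Those obstructions disappear with polynomially many calls per round. The obstruction in Theorem 4.1 comes from sparsity and survives exponentially many calls.

**Rounding in online learning.** Si Salem et al. (2023) combine online convex optimization with a rounding scheme that works at every point of the relaxation. Matroids have such a scheme. Swap rounding (Chekuri et al., 2010) produces negatively correlated coordinates, so it adds only $O(G)$ violation per round. The contribution of Theorem 5.1 therefore lies mainly beyond matroids. Paths and perfect matchings have no such scheme, as the midpoint of two long disjoint routes shows. Bampis et al. (2019) derive hardness of online discrete problems from offline hardness. Part 2 of Theorem 5.2 is a quantitative reduction of the same kind.

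**Offline problems with side constraints.** Papadimitriou and Yannakakis (2000) obtain approximation schemes for a constant number of objectives from algorithms for the exact problem. We use their reduction in Appendix C.1. Bamas et al. (2025) treat many packing constraints on paths and matchings, with multiplicative violation. Their constraints are known in advance, and they bound the worst one. Ours arrive after the action, and we bound the additive violation averaged over rounds.

**Sources of the techniques.** Alternating between rounding an iterate and moving it toward all benchmarks is due to Kakade et al. (2009). Garber and Kretzu (2022) find the required linear cuts by conditional gradient steps, and Lemma 2.4 extends that procedure to second moments. Enumerating short advice sequences as experts follows Ben-David et al. (2009). The principle that a few guesses remove large correlations appears in Barak et al. (2011).

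Our weight update is the multiplicative rule of Cesa-Bianchi et al. (2007), used for sleeping experts in the manner of Blum and Mansour (2007). The surrogate loss follows Sinha and Vaze (2024), with restarts similar to those of Wang et al. (2025). Lemma 2.5 combines repeated halving, as in Dwivedi and Mackey (2021), with the Gram–Schmidt walk. The new algorithmic steps are the combination of quadratic cuts with branching in Lemma 3.2 and the depth limit justified in Proposition 3.3.

## B Proofs for Section 2

### B.1 Proof of Lemma 2.3

If $k\le9$, put $r=0$. Otherwise put $r=\lfloor k/2\rfloor$. Let $\theta=(r+1)^{-1/2}$, so that $\theta\ge\tau$. Let $u_1,\dots,u_r$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $W$. If $n<r$, use all $n$ eigenvectors. Every remaining eigenvalue is at most $\operatorname{tr}W/(r+1)$.

For each $z=\sum_j\zeta_ju_j$ with all $\zeta_j\in\theta\mathbb Z\cap[-1,1]$, query the cost $\nabla h(z)$ with the constraints $|\langle u_j,x\rangle-\zeta_j|\le\theta$. These are at most $k$ inequalities, and there are at most $(2/\theta+1)^r$ queries. Return the answer with the smallest value of $h$.

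A minimizer $x^\circ$ of $h$ on $\mathcal X$ is feasible for the query of some $z$. Let $x$ be the answer to that query. By the cost guarantee and convexity,

$$\begin{aligned}
h(x)&=h(z)+\langle\nabla h(z),x-z\rangle+\|x-z\|_W^2\\
&\le h(z)+\langle\nabla h(z),x^\circ-z\rangle+\|x-z\|_W^2\\
&\le h(x^\circ)+\|x-z\|_W^2.
\end{aligned}$$

If $r=0$, then $z=0$ and the last term is at most $\operatorname{tr}W$. Otherwise we use $|\langle u_j,x-z\rangle|\le2\theta$, together with the fact that $z$ has no component along the other eigenvectors. This gives

$$\|x-z\|_W^2\le4\theta^2\operatorname{tr}W+\frac{\operatorname{tr}W}{r+1}\|x\|^2\le\frac{10\operatorname{tr}W}{k+1}.\qquad∎$$

### B.2 Proof of Lemma 2.4

For a distribution $\mu$ on $\mathcal X$, write

$$Z(\mu)=(c,M)=\big(\mathbb E_\mu(x-y),\ \mathbb E_\mu(x-y)(x-y)^\top\big).$$

We equip such pairs with the sum of the Euclidean and Frobenius inner products. Since $\|x-y\|\le3$, we have $\|c\|\le3$, $\operatorname{tr}M\le9$ and $\|Z(\mu)\|^2\le90$.

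Let $\mathcal C=\{0\}\times\{M':M'\preceq2\varepsilon^2I\}$, where $M'$ ranges over symmetric matrices. The difference between $Z(\mu)$ and its projection onto $\mathcal C$ is $V=(c,W)$, where $W$ is the positive part of $M-2\varepsilon^2I$. Put $\gamma=\|V\|^2\le90$. Then

$$\operatorname{tr}W\le9,\qquad\langle V,Z(\mu)\rangle=\gamma+2\varepsilon^2\operatorname{tr}W.$$

Start with the point mass at $0$ and repeat the following steps.

1. If $\gamma\le\delta^2$, return $\mu$. This is case (R), because $M\preceq(2\varepsilon^2+\delta)I\preceq3\varepsilon^2I$.

2. Otherwise call the quadratic oracle on $(y,c,W)$. Its answer $\nu$ satisfies $\langle V,Z(\nu)\rangle=\mathbb E_\nu h$. If this value is at least $2\varepsilon^2\operatorname{tr}W+\gamma/2$, then (2) and $\gamma>\delta^2$ give (3). Return $(c,W,\gamma)$ as case (C).

3. Otherwise $\langle V,Z(\nu)-Z(\mu)\rangle<-\gamma/2$. Replace $\mu$ by $(1-\alpha)\mu+\alpha\nu$, with $\alpha=\gamma/720$.

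After the third step, the new squared distance to $\mathcal C$ is at most

$$\|V+\alpha(Z(\nu)-Z(\mu))\|^2\le\gamma-\alpha\gamma+360\alpha^2=\gamma-\gamma^2/1440.$$

Thus $1/\gamma$ grows by at least $1/1440$ in each repetition. The procedure stops after $O(\delta^{-2})$ calls. ∎

### B.3 Proof of Lemma 2.5

We use the following theorem of Bansal et al. (2018). Given vectors $v_1,\dots,v_m$ of norm at most one, a polynomial-time randomized algorithm outputs signs $\chi_i$ such that

$$\mathbb E\exp\Big\langle u,\sum_i\chi_iv_i\Big\rangle\le e^{20\|u\|^2}\qquad\forall u.$$

Expanding at $u=0$ shows that the signed sum has mean zero and covariance at most $40I$.

Let $P$ be the power of two in $[s,2s)$, and draw $sP$ independent points from $\mu$. Their average has mean $\mathbb E_\mu x$ and covariance at most $I/s^2$.

Halve the list repeatedly until $s$ points remain. To halve $2m$ points, form pairs $(z_i,z_i')$ and apply the theorem to $v_i=z_i-z_i'$. Keep $z_i$ if $\chi_i=1$, and keep $z_i'$ otherwise. The average changes by $\frac1{2m}\sum_i\chi_iv_i$. Given the past, this change has mean zero and covariance at most $10I/m^2$.

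The mean is therefore preserved, and the covariances add. Since $m$ ranges over $s,2s,4s,\dots$, the total is at most $(1+40/3)I/s^2\preceq15I/s^2$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

We may assume $|\mathcal X|\ge2$, so that $D\ge1$. Take $k=\lceil30/\varepsilon^2\rceil$ and $\tau=(k+1)^{-1/2}$. We implement the budgeted queries of Lemma 2.3 in the original coordinates, allowing cost error $\delta^2/4$.

Round the entries of each $a_i$ to multiples of $\tau/n$. Round the entries of the cost vector, whose norm is $O(\sqrt k)$, to multiples of $\delta^2/(4n)$. In these units, each $x\in\mathcal X$ has $k$ integer budget values of size $\mathrm{poly}(n,k)$ and one integer cost of size $\mathrm{poly}(n,k,T)$. Combine them into a single linear weight, using a mixed radix large enough to make the encoding injective.

Solve the exact problem for every possible target. This takes time $(nk)^{O(k)}\mathrm{poly}(T)$. It provides, for each $x\in\mathcal X$, a representative whose budget values differ by at most $\tau$ and whose cost differs by at most $\delta^2/4$. Return the cheapest representative that meets the relaxed budgets, or report failure if none does.

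The cost error passes additively through the proof of Lemma 2.3, and (2) allows it. Hence (8) holds with $\sigma^2\le30/(k+1)\le\varepsilon^2$, and (5) gives the running time.

If the exact algorithm is randomized, repeat it so that all calls succeed with probability at least $1-1/T$. Check its outputs, and fall back to a fixed action if the policy breaks down or exceeds its time bound. Failures add only $O(GD)$ to each expectation. ∎

### C.2 Proof of Theorem 5.2, Part 1

We implement an $\varepsilon$-quadratic oracle in time $(2/\varepsilon)^{O(1/\varepsilon^2)}\mathrm{poly}(n)$. We work with incidence vectors, so the quadratic part of $h$ has matrix $W/D^2$. Put $k=\lceil20/\varepsilon^2\rceil$ and $\tau=(k+1)^{-1/2}$.

**Splitting the graph.** Order the edges by a topological order of their tails. Every path visits its edges in this order. Split the order into intervals $I_1,\dots,I_p$, each of which is a single edge or satisfies

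$$\sum_{e\in I_l}W_{ee}\le\operatorname{tr}W/k.$$

To do so, grow an interval until the next edge would exceed the threshold, and make that edge an interval of its own. Each such pair has diagonal mass above $\operatorname{tr}W/k$, so $p\le2k+1$.

Let $\mathcal Y$ consist of all sums $\bar x=\bar x^1+\dots+\bar x^p$ of the following form. There are vertices $v_0,\dots,v_p$, starting at the source and ending at the sink, such that $\bar x^l$ is a unit flow from $v_{l-1}$ to $v_l$ on the edges of $I_l$. This flow is zero if the two vertices coincide. The set $\mathcal Y$ is compact, and $\mathcal X\subseteq\mathcal Y\subseteq\operatorname{conv}\mathcal X$.

**A budgeted oracle for $\mathcal Y$.** Let $\Gamma=(\tau D/p)\mathbb Z\cap[-2D,2D]$. For each $l$, each pair of endpoints and each $b^l\in\Gamma^k$, use linear programming to find the cheapest unit flow on $I_l$ with $\langle a_i,\bar x^l\rangle\le b_i^l$ for all $i$.

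Then use dynamic programming over $l$ to find the cheapest concatenation with $\sum_lb_i^l\le b_i+\tau D$ for all $i$. A state records the current vertex and the sum of the vectors $b^l$ chosen so far. The total time is $k^{O(k)}\mathrm{poly}(n)$.

To check correctness, take any $\bar x\in\mathcal Y$ that meets the budgets. Round each $\langle a_i,\bar x^l\rangle\in[-D,D]$ up to $\Gamma$. Each sum increases by at most $\tau D$. So the program considers a concatenation that costs no more than $\bar x$.

**Sampling a path.** Lemma 2.3, applied to $\mathcal Y$, now gives $\bar x\in\mathcal Y$ with

$$h(\bar x)\le\min_{\mathcal X}h+\varepsilon^2\operatorname{tr}W/2.$$

Decompose each $\bar x^l$ into paths and sample one path $x^l$, independently for each $l$. Their concatenation $x$ is a source–sink path with mean $\bar x$. Its second moments can be computed from the decompositions.

A single-edge interval contributes no variance. On any other interval, the principal submatrix of $W$ has operator norm at most its trace, which is at most $\operatorname{tr}W/k$. By independence,

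$$\mathbb Eh(x)-h(\bar x)=\frac1{D^2}\sum_l\mathbb E\|x^l-\bar x^l\|_W^2\le\frac{\operatorname{tr}W}{kD^2}\sum_l\mathbb E\|x^l\|^2\le\frac{\operatorname{tr}W}{2k}.$$

This proves (2).

Finally, choose $\varepsilon^2=\log\log T/\log T$. Then $(2/\varepsilon)^{O(1/\varepsilon^2)}=\mathrm{poly}(T)$ and $\Lambda=O(\log T)$. The claim follows from (5) and (8). ∎

### C.3 Proof of Theorem 5.2, Part 2

Given a 3-CNF formula on $m$ variables, connect $m$ pairs of parallel edges in series. Label the two edges of pair $i$ with the two literals of variable $i$. Paths then correspond to assignments, $n=2m$, and the diameter is exactly $D=\sqrt{2m}$.

On each round draw a uniform clause $C_t$, and use zero cost and the constraint

$$g_t(x)=1-\sum_{e\in C_t}x_e.$$

We may take $G=\sqrt3$. The value $g_t(x)^+$ is one if $x$ falsifies $C_t$, and zero otherwise.

Suppose a policy with the stated guarantee exists. Run it for $T=\lceil2^{\lambda_0m/(2C+2)}\rceil$ rounds, enforcing its time limit. Accept if some path it plays falsifies less than a fraction $\gamma_0$ of all clauses. The total time is $2^{\lambda_0m/2}\mathrm{poly}(m)$. This procedure never accepts a formula in which every assignment falsifies at least a fraction $\gamma_0$.

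If the formula is satisfiable, a feasible benchmark exists. The clause $C_t$ is independent of $x_t$. Hence the expected fraction of falsified clauses, averaged over the played paths, equals

$$\frac{\mathbb E\,\mathrm{CCV}_T}{T}\le c_1\sqrt{\frac{6m}{\log T}}\le c_1\sqrt{\frac{6(2C+2)}{\lambda_0\log2}}.$$

For sufficiently small $c_1$ this is at most $\gamma_0/4$. By Markov's inequality, the procedure then accepts with probability at least $3/4$. This contradicts randomized Gap-ETH. ∎
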